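# Constant-Factor Optimality of the Neyman-Pearson-Like Multiterminal Test under Bounded Likelihood and Cross Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe's Neyman-Pearson-like test for zero-rate multiterminal hypothesis testing is compared with the most powerful test. Suppose that the likelihood ratio of the two hypotheses, its reciprocal, and their cross ratios are at most $K$. Suppose also that the test has a nonnegative parameter and a threshold within a bounded number of standard deviations of that parameter. It is shown that no symmetric (type based) scheme with the same type I error probability, bounded away from one, reduces the type II error probability by more than a factor $\exp\{O(K^{12})\}$. The bound holds at every blocklength and does not depend on the alphabet sizes. Arbitrary additional messages of $k$ nats change it by a factor $\exp\{O(K^5k)\}$.

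For fixed hypotheses and a non-lattice statistic, the limiting loss in the large deviation regime is determined exactly, and an example shows that it can be $\exp\{\Omega(\sqrt K)\}$. Finally, countable alphabets are considered, with an alternative of bounded cross ratio and a square-integrable, nondegenerate projection. The second-order formula for symmetric schemes then remains valid when the null hypothesis has finite Rényi information of order $3/2$, and no smaller order suffices.

## I. Introduction

For a tester who sees all the data, the Neyman-Pearson lemma settles the problem of testing $P$ against $Q$. No test with the type I error probability of a likelihood ratio test has a smaller type II error probability. This holds for every blocklength and every alphabet.

Less is known when $X^n$ and $Y^n$ are encoded separately at zero rate. For positive distributions, Han [2] and Shalaby-Papamarcou [3] showed that the optimal type II exponent is the projected relative entropy
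$$E(P\|Q)=\min\{D(\tilde P\|Q):\tilde P_X=P_X,\ \tilde P_Y=P_Y\}.$$
The trade-off between the two exponents was found by Han-Kobayashi [4] (see also [5]). Amari-Han [6] introduced symmetric schemes, in which the messages depend only on the marginal types.

Watanabe [1] constructed a family of functions $\Lambda_\lambda(x,y)$ whose empirical averages can be computed from the marginal types, and proposed comparing this average with a threshold $\tau$. This Neyman-Pearson-like test attains the optimal exponents with $\tau=\lambda$. With $\lambda=E(P\|Q)$ and $\tau=\lambda+O(1/\sqrt n)$, it attains the optimal second-order term among symmetric schemes. Two questions were left open in [1]: whether the test is most powerful, and how to obtain non-asymptotic bounds for general encoders.

The converse in [1] counts joint types and loses a factor $(n+1)^{|\mathcal X||\mathcal Y|-1}$. Reverse hypercontractivity has since given second-order converses for product alternatives [7], [8]. These bounds do not determine the error probability up to a constant factor.

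The aim of this paper is to determine how far the test can be improved. We obtain three results.

1. For $\lambda\ge0$, thresholds of either kind above, and type I error probability bounded away from one, the Neyman-Pearson lemma holds among symmetric schemes up to a constant factor (Theorem 1). The factor depends on the hypotheses only through a bound on their likelihood and cross ratios. It depends neither on $n$ nor on the alphabets, which may be much larger than $n$. For general encoders, its logarithm grows at most linearly in the length of what is sent besides the types.
2. The factor cannot be removed. In the large deviation regime with non-lattice $\Lambda_\lambda$, the logarithm of the loss converges to a Rényi divergence between two Gaussian distributions (Theorem 2). Thus the test is in general not most powerful, even asymptotically.
3. On countable alphabets, under the assumptions of Section VII, we find the sharp order of the moment condition on the null hypothesis for the second-order formula of [1] (Theorem 3).

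A pair of marginal types is what statisticians call a *broken sample* [9]. Its likelihood ratio against independence is a permanent, whose second moment was computed by Bai-Hsing [10] (see also Jiao-Wu-Xu [11]). Harchaoui-Liu-Pal [12] proved a related contiguity result for a fixed distribution. Because both of our hypotheses may be correlated, we also need a negative moment, uniformly in the alphabets. We further need both moments on an event of probability $O(1/\sqrt n)$. These two estimates are the main technical steps.

Three ideas are borrowed. The combination of matrix scaling with the van der Waerden bound follows Linial-Samorodnitsky-Wigderson [13]. Lemma 3 adapts the reverse hypercontractivity of Mossel-Oleszkiewicz-Sen [14] to type classes. Lemma 4 uses the symmetrization behind the InfoNCE bound (see [15]).

Section II formulates the problem, and Section III contains the estimates on broken samples. The converse is proved in Section IV. The exact loss is derived in Section V and evaluated in Section VI. Section VII treats countable alphabets, and Section VIII discusses what remains open.

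## II. Problem Formulation

### A. Notation

Logarithms are natural, and $\Phi$ is the standard normal distribution function. The type of $\boldsymbol x$ is $\mathsf t_{\boldsymbol x}$, and $\mathsf t=(\mathsf t_{X^n},\mathsf t_{Y^n})$. For a distribution $\Pi$ on $\mathcal X\times\mathcal Y$, the symbols $\Pi(\cdot)$ and $\mathsf E_\Pi[\cdot]$ refer to i.i.d. pairs with law $\Pi$. For $0<s<1$, the Rényi divergence is
$$D_{1-s}(p\|p')=-\frac1s\log\int p^{1-s}(p')^{s}.$$
The hypotheses $P$ and $Q$ are positive. The alphabets are finite, except in Lemma 1 and Section VII.

### B. Multiterminal Hypothesis Testing

A scheme $T_n$ consists of encoders $f_1$ on $\mathcal X^n$ and $f_2$ on $\mathcal Y^n$ and a possibly randomized decoder. Let $\mathsf{acc}$ be the event that the decoder accepts $P$. The error probabilities are
$$\alpha[T_n]=1-P(\mathsf{acc}),\qquad \beta[T_n]=Q(\mathsf{acc}).$$

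The scheme has *excess length* at most $k$ if $f_1(\boldsymbol x)$ is a function of $(\mathsf t_{\boldsymbol x},m_1(\boldsymbol x))$ and $f_2(\boldsymbol y)$ is a function of $(\mathsf t_{\boldsymbol y},m_2(\boldsymbol y))$, where $(m_1,m_2)$ takes at most $e^k$ values. Symmetric schemes are the case $k=0$. Any scheme with total message length $k$ nats has excess length at most $k$.

Throughout, $K\ge2$. A positive distribution $\Pi$ has *cross ratio* at most $K$ if
$$\Pi(x,y)\Pi(x',y')\le K\,\Pi(x,y')\Pi(x',y)\quad\text{for all }x,x',y,y'.$$
Summing this inequality, and the one with $y$ and $y'$ exchanged, over $(x',y')$ gives
$$K^{-1}\le\frac{\Pi(x,y)}{\Pi_X(x)\Pi_Y(y)}\le K.\tag{1}$$

The pair $(P,Q)$ is *$K$-regular* if both distributions have cross ratio at most $K$ and $K^{-1}\le P/Q\le K$. Every pair considered in [1] is $K$-regular for some $K$. If $P$ and $Q$ are within a factor $K^{1/4}$ of the uniform distribution, they are $K$-regular whatever the alphabets.

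### C. Neyman-Pearson-Like Testing Scheme

The following restates [1, Theorem 4 and the proof of Theorem 6], together with the definitions at the endpoints.

**Proposition 1 ([1]).** For $-E(Q\|P)\le\lambda\le E(P\|Q)$, there are positive distributions $P^\lambda,Q^\lambda$ with equal marginals, and $s\in[0,1]$, with the following properties. The function
$$\Lambda_\lambda=\log\frac{Q^\lambda}{Q}-\log\frac{P^\lambda}{P}$$
has the form $a_1(x)+a_2(y)$. With $Z=\Lambda_\lambda-\lambda$, $r=D(P^\lambda\|P)$ and $F=D(Q^\lambda\|Q)$, we have $\lambda=F-r$ and
$$P=P^\lambda e^{sZ-r},\qquad Q=Q^\lambda e^{-(1-s)Z-F}.\tag{2}$$
For $\lambda$ in the open interval, $0<s<1$ and these properties determine the pair. For $\lambda=E(P\|Q)$, we have $s=0$ and $P^\lambda=P$.

The function $Z$ has mean zero under every coupling of the common marginals. We write $V_\lambda$ and $V'_\lambda$ for its variances under $P^\lambda$ and $Q^\lambda$, and
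$$S=\sum_{i=1}^nZ(X_i,Y_i).$$
The sum $S$ is a function of $\mathsf t$. The Neyman-Pearson-like test $T_n^{\mathtt{NPl}}$ with parameters $(\lambda,\tau)$ accepts if and only if $S>n(\tau-\lambda)$.

## III. Preliminaries on Broken Samples

For a positive distribution $\Pi$, let $R=\Pi_X\times\Pi_Y$, $L=\Pi/R$, and
$$\ell_n=\frac1{n!}\sum_{\pi}\prod_{i=1}^nL(X_i,Y_{\pi(i)}),\qquad \ell_0=1,$$
where $\pi$ runs over all permutations. The law of the sample under $R$ is invariant under reordering $Y^n$. Hence $\mathsf E_\Pi[\phi]=\mathsf E_R[\ell_n\phi]$ for every nonnegative function $\phi$ of $\mathsf t$.

### A. Moments of the Likelihood Ratio

**Lemma 1.** Let $\Pi$ satisfy (1) on finite or countable alphabets, and let $\gamma=1/(9K^5)$. For every $n$,
$$\mathsf E_R[\ell_n^2]\le e^{K^2},\qquad \mathsf E_R[\ell_n^{-\gamma}]\le14K^4.$$

*Proof.* Let $1=\sigma_0\ge\sigma_1\ge\cdots$ be the singular values of the operator from $L^2(\Pi_Y)$ to $L^2(\Pi_X)$ with kernel $L$. By [10] and [11, Theorem 1], $\mathsf E_R[\ell_n^2]$ is the coefficient of $t^n$ in $\prod_{i\ge0}(1-t\sigma_i^2)^{-1}$. It is therefore at most $\prod_{i\ge1}(1-\sigma_i^2)^{-1}$.

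We have $\sum_i\sigma_i^2=\mathsf E_R[L^2]\le K$. Also, $\Pi$ is a mixture of $R$, with weight $1/K$, and another coupling, so $\sigma_1\le1-1/K$. The product is thus at most $\exp\{K\sum_{i\ge1}\sigma_i^2\}\le e^{K^2}$.

For the second bound, let $A_{ij}=L(X_i,Y_j)$. By Sinkhorn's theorem [16], $A_{ij}=e^{\rho_i+\rho'_j}A^*_{ij}$ with $A^*/n$ doubly stochastic. The van der Waerden bound [17] gives $\operatorname{per}A^*\ge n!$. Therefore, for every nonnegative matrix $M$ whose row and column averages equal one,
$$-\log\ell_n\le-\sum_i\rho_i-\sum_j\rho'_j\le\frac1n\sum_{i,j}M_{ij}\log\frac{M_{ij}}{A_{ij}}.\tag{3}$$
The last step uses $\sum_{i,j} M_{ij}\log(M_{ij}/A^*_{ij})\ge0$.

Define
$$u(x)=\frac1n\sum_jL(x,Y_j)-1,\qquad v(y)=\frac1n\sum_iL(X_i,y)-1,$$
and $w=\frac1n\sum_iu(X_i)=\frac1n\sum_jv(Y_j)$. Let $\mathcal G$ be the event that all $|u(X_i)|$ and $|v(Y_j)|$ are at most $1/(3K)$. On $\mathcal G$, the matrix $M_{ij}=A_{ij}-u(X_i)-v(Y_j)+w$ is admissible in (3). Entrywise, $M\log(M/A)\le(M-A)+K(M-A)^2$. Summing gives
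$$-\log\ell_n\le-nw+K\sum_iu(X_i)^2+K\sum_jv(Y_j)^2\quad\text{on }\mathcal G.\tag{4}$$

For fixed $x$, Hoeffding's lemma gives $\mathsf E_R[e^{t\sqrt n\,u(x)}]\le e^{t^2K^2/8}$. Integrating over a centered Gaussian $t$ of variance $2\theta$ yields
$$\mathsf E_R[e^{\theta nu(x)^2}]\le(1-\theta K^2/2)^{-1/2}\le\sqrt2\qquad(0\le\theta\le K^{-2}).\tag{5}$$
By Jensen's inequality and (5), $\mathsf E_R[\exp\{3\gamma K\sum_iu(X_i)^2\}]\le\sqrt2$. The same holds for $v$.

Given $Y^n$, the variables $u(X_i)$ are i.i.d., have mean zero, and are bounded by $K$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathsf E_R[e^{-3\gamma nw}]\le\mathsf E_R\Big[\exp\Big\{9\gamma^2n\sum_x\Pi_X(x)u(x)^2\Big\}\Big]\le\sqrt2,$$
again by Jensen's inequality and (5). Hölder's inequality and (4) now give $\mathsf E_R[\ell_n^{-\gamma}\mathbf 1_{\mathcal G}]\le\sqrt2$.

Finally, Hoeffding's inequality gives $R(\mathcal G^c)\le4ne^{-2n/(9K^4)}$, while always $\ell_n^{-\gamma}\le K^{\gamma n}\le e^{n/(9K^4)}$. So $\mathcal G^c$ contributes at most $4ne^{-n/(9K^4)}\le36K^4/e$. The total is at most $14K^4$. ∎

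The next lemma shows that restricting an additive statistic to a small set costs no factor growing with $n$.

**Lemma 2.** Let $S_m=\sum_{i\le m}(a_1(X_i)+a_2(Y_i))$, and let $I$ be an interval. Suppose that $R(S_{\lfloor n/3\rfloor}+t\in I)\le q$ for all $t\in\mathbb R$. Then, for $p\le0$ or $p\ge1$,
$$\mathsf E_R[\ell_n^p\mathbf 1\{S_n\in I\}]\le q\,\sup_m\big(\mathsf E_R[\ell_m^{3p/2}]\big)^2.$$

*Proof.* Split the indices into three blocks, each of size at least $\lfloor n/3\rfloor$. Let $\ell^{(1)},\ell^{(2)},\ell^{(3)}$ be the quantities $\ell$ computed within the blocks. The average of their product over all reorderings of $Y^n$ is $\ell_n$. Reordering preserves both $S_n$ and the law of the sample. Convexity of $t^p$ and Hölder's inequality give
$$\begin{aligned}
\mathsf E_R[\ell_n^p\mathbf 1\{S_n\in I\}]&\le\mathsf E_R[(\ell^{(1)}\ell^{(2)}\ell^{(3)})^p\mathbf 1\{S_n\in I\}]\\
&\le\prod_{1\le i<j\le3}\mathsf E_R[(\ell^{(i)}\ell^{(j)})^{3p/2}\mathbf 1\{S_n\in I\}]^{1/3}.
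\end{aligned}$$
In each factor, integrate first over the block that appears only in the indicator. This gives at most $q$, and the two remaining blocks are independent. ∎

### B. Rectangles in Type Classes

Given $\mathsf t$, each of $X^n$ and $Y^n$ is uniform on its type class under any i.i.d. law.

**Lemma 3.** If $\Pi$ has cross ratio at most $K$, then for all $\mathcal A\subseteq\mathcal X^n$ and $\mathcal B\subseteq\mathcal Y^n$,
$$\Pi(\mathcal A\times\mathcal B\mid\mathsf t)\ge\big(\Pi(X^n\in\mathcal A\mid\mathsf t)\,\Pi(Y^n\in\mathcal B\mid\mathsf t)\big)^{K^2}.$$

*Proof.* Put $N=K^2$. The Appendix shows that any distribution $\nu$ with $\nu\ge K^{-1}\nu_X\times\nu_Y$ satisfies
$$\mathsf E_\nu[(\phi(X)\psi(Y))^N]\ge(\mathsf E_\nu[\phi]\,\mathsf E_\nu[\psi])^N\qquad(\phi,\psi\ge0).\tag{6}$$
We prove by induction on $n$ that the conditional law of $(X^n,Y^n)$ given $\mathsf t$ also satisfies (6). The case $n=1$ is trivial.

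Let $\nu$ be the conditional law of $(X_1,Y_1)$. Its marginals are the two types. Exchanging $y_1$ and $y_j$ preserves $\mathsf t$ and changes the probability of a pair of sequences by a factor at most $K$. Hence
$$\Pi(X_1=x,Y_j=y\mid\mathsf t)\le K\nu(x,y).$$
Averaging over $j$ gives $\nu_X\times\nu_Y\le K\nu$.

Given also $(X_1,Y_1)=(x,y)$, the other pairs are i.i.d. pairs conditioned on their marginal types. The conditional mean of $\phi(X^n)$ is a function $\bar\phi(x)$ of $x$ alone, and that of $\psi(Y^n)$ is a function $\bar\psi(y)$. By induction, the conditional mean of $(\phi\psi)^N$ is at least $(\bar\phi(x)\bar\psi(y))^N$. Applying (6) to $\nu$ completes the induction. The lemma is the case of indicator functions. ∎

## IV. Non-Asymptotic Converse

**Theorem 1.** For $z\ge0$ and $0<\varepsilon<1$, there is a constant $c=c(z,\varepsilon)$ with the following property. Let $(P,Q)$ be $K$-regular on any finite alphabets, let $n\ge1$, and let $T_n^{\mathtt{NPl}}$ have parameters
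$$0\le\lambda\le E(P\|Q),\qquad|\tau-\lambda|\le z\sqrt{V_\lambda/n}.$$
Every scheme $T_n$ with excess length at most $k$ and $\alpha[T_n]\le\min\{\alpha[T_n^{\mathtt{NPl}}],\varepsilon\}$ satisfies
$$\beta[T_n]\ge\exp\{-cK^{12}-108K^5k\}\,\beta[T_n^{\mathtt{NPl}}].$$

Negative $\lambda$ is handled by exchanging the hypotheses, which exchanges the two errors and reverses the decision at ties.

We first compare the tilted distributions $P^\lambda$ and $Q^\lambda$. Let $R$ be the product of their common marginals. By (2), they have the same cross ratios as $P$ and $Q$, so Section III applies to both. Let $\ell_n$ and $\ell_n'$ be their respective likelihood ratios.

**Proposition 2.** Let $(P,Q)$ be $K$-regular, and let $I$ and $q$ satisfy the assumption of Lemma 2 for the sum $S$. Put $\eta=1/(108K^5)$. Every scheme with excess length at most $k$ satisfies
$$P^\lambda(\mathsf{acc},S\in I)\le e^{k+2K^2}q^{1-\eta}\,Q^\lambda(\mathsf{acc},S\in I)^\eta.$$

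*Proof.* Let $\phi=P^\lambda(\mathsf{acc}\mid\mathsf t)$ and $\phi'=Q^\lambda(\mathsf{acc}\mid\mathsf t)$. For fixed $\mathsf t$, the values of $(m_1,m_2)$ divide the pairs of sequences into at most $e^k$ rectangles. One of them, $\mathcal A\times\mathcal B$, is accepted with a probability $g$ such that $gP^\lambda(\mathcal A\times\mathcal B\mid\mathsf t)\ge e^{-k}\phi$.

The conditional probabilities of $\mathcal A$ and $\mathcal B$ are the same under both laws, and each is at least $P^\lambda(\mathcal A\times\mathcal B\mid\mathsf t)$. Lemma 3 gives
$$\phi'\ge gP^\lambda(\mathcal A\times\mathcal B\mid\mathsf t)^{2K^2}\ge(e^{-k}\phi)^{2K^2}.$$
Since $\eta\le1/(2K^2)$, it follows that $\phi\le e^k(\phi')^\eta$.

Write $\mathbf 1_I=\mathbf 1\{S\in I\}$. By Hölder's inequality,
$$\mathsf E_R[\ell_n\phi\mathbf 1_I]\le e^k\,\mathsf E_R[\ell_n^{4/3}\mathbf 1_I]^{3/4}\,\mathsf E_R[(\ell'_n)^{-8\eta}\mathbf 1_I]^{1/8}\,\mathsf E_R[\mathbf 1_I]^{1/8-\eta}\,\mathsf E_R[\ell'_n\phi'\mathbf 1_I]^{\eta}.$$
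Since $12\eta=\gamma$, Lemmas 1 and 2 bound the first three expectations on the right by $qe^{2K^2}$, $q(14K^4)^2$ and $q$. The claim follows from $e^{3K^2/2}(14K^4)^{1/4}\le e^{2K^2}$. ∎

*Proof of Theorem 1.* Write $V=V_\lambda$. The constant $c$ may change from line to line, but depends only on $z$ and $\varepsilon$.

We have $\Lambda_\lambda=\log(P/Q)+\log(Q^\lambda/P^\lambda)$, and (1) gives $K^{-2}\le Q^\lambda/P^\lambda\le K^2$. Thus both the oscillation of $Z$ and $|Z|$ are at most $b=6\log K$.

Tilting a distribution by $e^{\theta Z}$ with $|\theta|\le1$ therefore changes its probabilities, and hence the variance of $Z$, by a factor at most $K^6$. By (2), $r=\log\mathsf E_{P^\lambda}[e^{sZ}]$ and $F=\log\mathsf E_{Q^\lambda}[e^{-(1-s)Z}]$. Taylor's theorem gives
$$r\ge\frac{s^2V}{2K^6},\qquad F\le\frac{(1-s)^2K^8V}2,\qquad\mathsf E_P[Z]\le K^6V,\qquad\mathsf{Var}_P[Z]\le K^6V.\tag{7}$$
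Put $\kappa=\Phi'(z+1)<1/4$ and $h=4b/\kappa$. Note that $h\ge16b>60$.

*Case 1: $nV\ge h^2$.* Since $F-r=\lambda\ge0$, (7) gives $s\le K^7(1-s)$, so $1-s\ge K^{-8}$. Also $n\ge256$, because $V\le b^2$. Put $\omega=h/\sqrt{nV}\le1$ and $\zeta=n(\tau-\lambda)$.

By the Berry-Esséen theorem, the distribution function of a sum of $m$ i.i.d. centered variables, bounded by $b$ and of variance $v$, is within $b/\sqrt{mv}$ of its Gaussian approximation. An interval of length $h$ thus has probability at most $h/\sqrt{mv}$. The variance of $Z$ is at least $V/2$ under $R$, and at least $V/K^2$ under $Q^\lambda$. We obtain three facts:

- Proposition 2 applies to every interval of length $h$, with $q=3\omega$.
- Every such interval satisfies $Q^\lambda(S\in I)\le K\omega$.
- $P^\lambda(\zeta<S\le\zeta+h)\ge\kappa\omega-2b/\sqrt{nV}=\kappa\omega/2$.

The condition $\alpha[T_n]\le\alpha[T_n^{\mathtt{NPl}}]$ means $P(\mathsf{acc})\ge P(S>\zeta)$. Hence
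$$P(\mathsf{acc},S\le\zeta+h)\ge P(\zeta<S\le\zeta+h).$$
Let $I_j=(\zeta-jh,\zeta+h-jh]$ for $j\ge0$. Changing measure by (2),
$$\frac{\kappa\omega}2\le e^{sh}\sum_{j\ge0}P^\lambda(\mathsf{acc},S\in I_j).$$
With $\tilde\beta=e^{nF+(1-s)\zeta}\beta[T_n]$, (2) also gives $Q^\lambda(\mathsf{acc},S\in I_j)\le\tilde\beta e^{(1-s)(1-j)h}$. By Proposition 2,
$$\frac{\kappa\omega}2\le e^{h+k+2K^2}(3\omega)^{1-\eta}\tilde\beta^\eta\sum_{j\ge0}e^{-\eta(1-s)jh}.$$
The sum is at most $1+108K^{13}/h\le2K^{13}$. Solving for $\tilde\beta$ gives
$$\tilde\beta\ge\omega\exp\{-cK^7-108K^5k\}.$$
On the other hand, cutting $(\zeta,\infty)$ into intervals of length $h$ gives
$$e^{nF+(1-s)\zeta}\beta[T_n^{\mathtt{NPl}}]\le K\omega\sum_{j\ge0}e^{-(1-s)jh}\le K^9\omega.$$
The last two bounds prove the claim in this case.

*Case 2: $nV<h^2$.* Let $H=K^6h^2+K^3h\sqrt{2/(1-\varepsilon)}$. By (7) and Chebyshev's inequality, $P(S>H)\le(1-\varepsilon)/2$. We use $\alpha[T_n]\le\varepsilon$, (2), and Proposition 2 with $I=(-\infty,H]$ and $q=1$:
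$$\frac{1-\varepsilon}2\le P(\mathsf{acc},S\le H)\le e^{H+k+2K^2}\big(e^{nF+H}\beta[T_n]\big)^\eta.$$
Here $H\le cK^7$ and $nF\le K^8h^2\le cK^9$. Therefore $\beta[T_n]\ge\exp\{-cK^{12}-108K^5k\}$, which suffices because $\beta[T_n^{\mathtt{NPl}}]\le1$. ∎

## V. Large Deviation Regime

We now fix the hypotheses and compute the loss exactly. Identify the alphabets with $\{0,\dots,|\mathcal X|-1\}$ and $\{0,\dots,|\mathcal Y|-1\}$, and let $d=|\mathcal X|+|\mathcal Y|-2$. Let $\delta(x,y)\in\{0,1\}^d$ list the indicators $\mathbf 1\{x=i\}$ and $\mathbf 1\{y=i\}$ of the nonzero symbols.

The vector $\delta$ has the same mean $\bar\delta$ under $P^\lambda$ and $Q^\lambda$, and positive definite covariance matrices $\Sigma$ and $\Sigma'$, respectively. We can write $Z=\langle\theta,\delta-\bar\delta\rangle$ for some $\theta\in\mathbb R^d$.

Let $\mathsf N$ and $\mathsf N'$ be the centered Gaussian distributions with covariances $\Sigma$ and $\Sigma'$, conditioned on the hyperplane $\theta^\perp$. Let $J$ and $J'$ be the matrices of the quadratic forms $\Sigma^{-1}$ and $(\Sigma')^{-1}$ restricted to $\theta^\perp$, in a common basis. Define
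$$\Gamma_\lambda=D_{1-s}(\mathsf N\|\mathsf N')=\frac1{2s}\log\frac{\det((1-s)J+sJ')}{(\det J)^{1-s}(\det J')^s}.$$

**Theorem 2.** Let $-E(Q\|P)<\lambda<E(P\|Q)$ and $\tau=\lambda$. Assume that $\Lambda_\lambda$ is non-lattice, that is, its values lie in no arithmetic progression. For a fixed integer $j\ge0$, consider the schemes in which each encoder sends its type and its first $j$ symbols. Let $\beta_n^{(j)}$ be their least type II error probability subject to $\alpha[T_n]\le\alpha[T_n^{\mathtt{NPl}}]$. Then
$$\lim_{n\to\infty}\log\frac{\beta[T_n^{\mathtt{NPl}}]}{\beta_n^{(j)}}=\Gamma_\lambda+jD_{1-s}(P^\lambda\|Q^\lambda).\tag{8}$$

*Proof.* Denote the right side of (8) by $\Gamma$, and the error probabilities of $T_n^{\mathtt{NPl}}$ by $\alpha^*$ and $\beta^*$. The Bahadur-Rao theorem for non-lattice variables [18] gives
$$\alpha^*\sim\frac{e^{-nr}}{s\sqrt{2\pi nV_\lambda}},\qquad\beta^*\sim\frac{e^{-nF}}{(1-s)\sqrt{2\pi nV'_\lambda}}.\tag{9}$$

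By the non-lattice assumption, we may number the coordinates so that $\theta_1\ne0$ and $\theta_2/\theta_1$ is irrational. Let $\boldsymbol N=\sum_i\delta(X_i,Y_i)$ and $\xi=(\boldsymbol N-n\bar\delta)/\sqrt n$. The decoder's observation is equivalent to
$$S=\sqrt n\langle\theta,\xi\rangle\quad\text{and}\quad W=(\xi_2,\dots,\xi_d,X^j,Y^j).$$
Parametrize $\theta^\perp$ by $(\xi_2,\dots,\xi_d)$. Let $p(w)$ and $p'(w)$ be the densities of $\mathsf N\times(P^\lambda)^j$ and $\mathsf N'\times(Q^\lambda)^j$ with respect to $dw$, the product of Lebesgue and counting measure. Then $\int p^{1-s}(p')^s\,dw=e^{-s\Gamma}$.

The support of $\delta$ contains $0$ and all unit vectors, so the local limit theorem on $\mathbb Z^d$ applies [19, §22]. Apply it to the last $n-j$ pairs, and put $\epsilon_n=|\theta_1|n^{-(d-1)/2}$. Uniformly over the possible values $(v,w)$ in a bounded set,
$$P^\lambda(S=v,W=w)=\epsilon_n\frac{p(w)+o(1)}{\sqrt{2\pi nV_\lambda}},$$
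and likewise for $Q^\lambda$. By (2) and (9),
$$\frac{P(v,w)}{\alpha^*}=\epsilon_n\big(se^{sv}p(w)+o(1)\big),\qquad\frac{Q(v,w)}{\beta^*}=\epsilon_n\big((1-s)e^{-(1-s)v}p'(w)+o(1)\big).\tag{10}$$

Moreover, $\epsilon_n$ times the counting measure of the possible values converges vaguely to $dv\,dw$. To see this, fix $N_3,\dots,N_d$ and let $N_2$ run through $m$ consecutive integers, with $m$ of order $\sqrt n$. The resulting values of $S$ modulo $|\theta_1|$ follow an irrational rotation, which equidistributes uniformly in its starting point. So $(l/|\theta_1|+o(1))m$ pairs $(N_1,N_2)$ put $S$ in a given interval of length $l$. For large $n$, all these count vectors are feasible, since they lie within $O(\sqrt n)$ of $n\bar\delta$. Summing over $N_3,\dots,N_d$ proves the assertion.

Let $\psi=\Gamma+\log(p'/p)$. Then
$$\int pe^{s\psi}dw=1,\qquad\int p'e^{-(1-s)\psi}dw=e^{-\Gamma}.$$

For the converse, every decoder satisfies
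$$(1-s)\frac{\alpha[T_n]}{\alpha^*}+se^\Gamma\frac{\beta[T_n]}{\beta^*}\ge\sum_{v,w}\min\Big\{(1-s)\frac{P(v,w)}{\alpha^*},\,se^\Gamma\frac{Q(v,w)}{\beta^*}\Big\}.$$
Restrict the sum to a bounded box, apply (10), and let the box grow. The lower limit of the sum is at least
$$s(1-s)\iint\min\{e^{sv}p,\ e^{\Gamma-(1-s)v}p'\}\,dv\,dw=\int pe^{s\psi}dw=1,$$
because the two terms cross at $v=\psi(w)$. Hence $\liminf\beta_n^{(j)}/\beta^*\ge e^{-\Gamma}$.

For achievability, fix $t>0$. Let $\psi_\rho=\psi-t$ where $\|(\xi_2,\dots,\xi_d)\|\le\rho$, and $\psi_\rho=0$ elsewhere. Accept if $S>\psi_\rho(W)$. This test differs from $T_n^{\mathtt{NPl}}$ on a bounded set whose boundary has measure zero. By (10),
$$\frac{\alpha[T_n]}{\alpha^*}\to\int pe^{s\psi_\rho}dw,\qquad\frac{\beta[T_n]}{\beta^*}\to\int p'e^{-(1-s)\psi_\rho}dw.$$
As $\rho\to\infty$, these limits tend to $e^{-st}<1$ and $e^{-\Gamma+(1-s)t}$. Letting $t\downarrow0$ completes the proof. ∎

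**Remark 1.** For $j=0$, the function $\psi$ is quadratic. Thus the optimal symmetric test bends the flat decision boundary of [1], and $\Gamma_\lambda$ is the cost of keeping it flat.

**Remark 2.** The schemes in Theorem 2 have excess length at most $j\log(|\mathcal X||\mathcal Y|)$. If $P$ and $Q$ differ in some cross ratio, then $P^\lambda\ne Q^\lambda$ and (8) grows linearly in $j$. The linear dependence on $k$ in Theorem 1 is therefore necessary.

## VI. Example

We show that the loss can be exponential in a power of $K$. Let $m\ge2$, $X=(X',X'')\in\{1,2,3\}\times\{1,\dots,m\}$ and $Y\in\{1,\dots,m\}$. Let $Q$ be uniform, and let
$$P(x',x'',y)=\frac{x'}6\cdot\frac{1+m\mathbf 1\{x''=y\}}{2m^2}.$$
This pair is $K$-regular with $K=(m+1)^2$.

In both $P$ and $Q$, replace the law of $X'$ by the law proportional to $\sqrt{x'}$. The resulting pair has the properties in Proposition 1, with
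$$s=\frac12,\qquad\Lambda_\lambda=\log\frac{x'}2,\qquad\lambda=\frac{\sqrt3\log(3/2)-\log2}{1+\sqrt2+\sqrt3}.$$
Here $0<\lambda<D(P_{X'}\|Q_{X'})\le E(P\|Q)$. The statistic is non-lattice because $\log3/\log2$ is irrational.

The fluctuations of the types of $X''$ and $Y$ form a linear image of $\xi$. This image is uncorrelated with $\langle\theta,\xi\rangle$, so conditioning on $\theta^\perp$ does not change its Gaussian law. In an orthonormal basis, it consists of $m-1$ independent pairs of standard normal variables. Each pair has correlation $1/2$ under $\mathsf N$ and $0$ under $\mathsf N'$. By data processing,
$$\Gamma_\lambda\ge(m-1)\log\frac{15/16}{\sqrt{3/4}}\ge\frac{\sqrt K-2}{13}.$$
By Theorem 2, the term $cK^{12}$ in Theorem 1 cannot be replaced by $o(\sqrt K)$, even for symmetric schemes.

## VII. Second-Order Analysis

We finally ask how strong the correlation under $P$ must be before symmetric schemes gain in the second-order term. Let the alphabets be countable, with no restriction on message length. We assume the following.

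- **(A1)** $Q$ has cross ratio at most $K$ for some $K$.
- **(A2)** There is $\jmath(x,y)=a_1(x)+a_2(y)$, with $a_1\in L^2(P_X)$ and $a_2\in L^2(P_Y)$, such that $P^*=Qe^\jmath$ has the marginals of $P$. Furthermore, $V=\mathsf{Var}_P[\jmath]>0$.

Every coupling $\tilde P$ of $P_X$ and $P_Y$ satisfies $D(\tilde P\|Q)=D(\tilde P\|P^*)+\mathsf E_P[\jmath]$. Hence $E:=E(P\|Q)=\mathsf E_P[\jmath]$.

As in [1], let $G_{\mathsf s}(\varepsilon)$ be the supremum of
$$\liminf_{n\to\infty}\frac{-\log\beta[T_n]-nE}{\sqrt n}$$
over symmetric schemes with $\limsup\alpha[T_n]\le\varepsilon$. In this section, $R=P_X\times P_Y$ and $L=P/R$, and $\ell_n$ is formed from $L$. For $p>1$, the Rényi information $D_p(P\|R)$ is finite exactly when $\mathsf E_R[L^p]<\infty$.

**Theorem 3.**

(a) Under (A1) and (A2), if $\mathsf E_R[L^{3/2}]<\infty$, then $G_{\mathsf s}(\varepsilon)=\sqrt V\,\Phi^{-1}(\varepsilon)$ for all $0<\varepsilon<1$.

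(b) There is a pair satisfying (A1) and (A2) with $\mathsf E_R[L^p]<\infty$ for all $1\le p<3/2$, and with $G_{\mathsf s}(\varepsilon)=\infty$ for all $0<\varepsilon<1$.

### A. Proof of Theorem 3(a)

Let $D_n=\mathsf E_P[\log\ell_n]$, which is the relative entropy between the laws of $\mathsf t$ under $P$ and $R$.

**Lemma 4.** If $\mathsf E_R[L^{3/2}]<\infty$, then $D_n=o(\sqrt n)$.

*Proof.* Let $\bar L=\frac1n\sum_jL(X_n,Y_j)$ and $\Xi=\ell_n/(\ell_{n-1}\bar L)$. The variable $\Xi$ is invariant under reordering $Y_1,\dots,Y_{n-1}$, so
$$\mathsf E_P[\Xi]=\mathsf E_R[\ell_{n-1}L(X_n,Y_n)\Xi]=\mathsf E_R\Big[\ell_n\frac{L(X_n,Y_n)}{\bar L}\Big]=\mathsf E_R[\ell_n]=1.$$
The third equality averages over the reorderings of $Y^n$. By Jensen's inequality, $\mathsf E_P[\log\Xi]\le0$. Also,
$$\mathsf E_P[\bar L\mid X_n,Y_n]\le1+L(X_n,Y_n)/n.$$
Induction on $n$ now gives
$$D_n\le\mathsf E_P\Big[\sum_{m=1}^n\log\Big(1+\frac Lm\Big)\Big].$$
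The sum is at most $L(1+\log n)$. It is also at most $2\sqrt{nL}$, because $\log(1+t)\le\sqrt t$. Since $\mathsf E_P[\sqrt L]=\mathsf E_R[L^{3/2}]<\infty$, dominated convergence gives the claim. ∎

For achievability, accept if $\sum_i\jmath(X_i,Y_i)>nE+\sqrt{nV}\Phi^{-1}(\varepsilon)$, as in [1]. The central limit theorem gives $\alpha[T_n]\to\varepsilon$. The identity $Q=P^*e^{-\jmath}$ gives $-\log\beta[T_n]\ge nE+\sqrt{nV}\Phi^{-1}(\varepsilon)$.

For the converse, fix $t>\Phi^{-1}(\varepsilon)$ and let
$$\mathcal E=\mathsf{acc}\cap\Big\{\sum_i\jmath(X_i,Y_i)\le nE+t\sqrt{nV}\Big\}.$$
Then $\liminf P(\mathcal E)\ge\Phi(t)-\varepsilon>0$. The event depends on the sample only through $\mathsf t$, so data processing gives
$$P(\mathcal E)\log\frac1{R(\mathcal E)}\le D_n+\log2.$$
By Lemma 4, $R(\mathcal E)\ge e^{-o(\sqrt n)}$.

The distribution $P^*$ has cross ratio at most $K$ and the marginals of $R$. Hölder's inequality and Lemma 1, applied to $P^*$, give
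$$R(\mathcal E)^{1+\gamma}\le14K^4\,P^*(\mathcal E)^\gamma.$$
Consequently,
$$\beta[T_n]\ge Q(\mathcal E)\ge e^{-nE-t\sqrt{nV}}P^*(\mathcal E)\ge e^{-nE-t\sqrt{nV}-o(\sqrt n)}.$$
Let $t\downarrow\Phi^{-1}(\varepsilon)$. ∎

### B. Proof of Theorem 3(b)

On $\{2,3,\dots\}$, let $\mu(i)$ be proportional to $(\log i)^2/i^2$. Choose a distribution $\mu'\ne\mu$ with $\log(\mu/\mu')$ bounded, and put
$$P(x,y)=\tfrac12\mu(x)\mu(y)+\tfrac12\mu(x)\mathbf 1\{x=y\},\qquad Q=\mu'\times\mu.$$
Then (A1) and (A2) hold with $\jmath=\log(\mu(x)/\mu'(x))$ and $P^*=R$. For $1\le p<3/2$,
$$\mathsf E_R[L^p]\le1+\sum_i\mu(i)^{2-p}<\infty.$$

Let $\mathcal J=\{i:\mu(i)\le1/(100n)\}$ and $M_n=n\mu(\mathcal J)$. For large $n$, the set $\mathcal J$ is a tail beginning at order $\sqrt n\log n$, and so $M_n$ is also of order $\sqrt n\log n$. Let $U$ count the indices $i$ with $Y_i\in\mathcal J\cap\{X_1,\dots,X_n\}$. Accept if
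$$\sum_i\jmath(X_i,Y_i)\ge nE-\sqrt{n\log n},\qquad\#\{i:X_i\in\mathcal J\}\le2M_n,\qquad U\ge M_n/4.$$
This scheme is symmetric.

Under $P$, the count $U$ is at least $\#\{i:X_i=Y_i\in\mathcal J\}$, a binomial variable with mean at least $M_n/2$. By Chebyshev's inequality, all three conditions hold with probability tending to one.

Under $R$, given $X^n$ satisfying the second condition, $U$ is binomial with mean at most $M_n/50$. The third condition then has probability at most
$$\exp\{(e-1)M_n/50-M_n/4\}\le e^{-M_n/5}.$$
Since $Q=Re^{-\jmath}$,
$$-\log\beta[T_n]\ge nE-\sqrt{n\log n}+M_n/5.$$
Hence $G_{\mathsf s}(\varepsilon)=\infty$. ∎

## VIII. Conclusion and Discussion

Under the conditions of Theorem 1, one empirical average from each terminal performs within a constant factor of the entire pair of types, at every blocklength and for all alphabet sizes. Theorem 2 identifies the limiting factor in the non-lattice large deviation regime. The excess length also gives a formulation for general encoders of the kind sought in [1].

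Two quantitative questions remain. The logarithm of the worst loss among symmetric schemes lies between the orders $\sqrt K$ and $K^{12}$. We have not determined its exact order, and the constant in Theorem 1 is too large for numerical use. We also have not determined the best gain per nat of excess length for a given pair of hypotheses.

## Appendix: Proof of (6)

This is a form of reverse hypercontractivity [14], and we include a direct proof. We may assume $\mathsf E_\nu[\phi]=\mathsf E_\nu[\psi]=1$. Let $\chi(t)=t^N-1-N(t-1)$, which is nonnegative for $t\ge0$.

For $u\ge0$, Taylor's theorem gives $\chi(1+u)\ge N(N-1)u^2/2$. For $0\le v\le1$, the bound $(1-v)^{N-1}\ge1-(N-1)v$ gives $\chi(1-v)\ge(N-1)v^2$. Since $N=K^2\ge4$,
$$\chi(1+u)+\chi(1-v)\ge\sqrt{2N}(N-1)uv\ge KNuv.$$
It follows that, pointwise,
$$(\phi\psi)^N\ge1+N(\phi\psi-1)\ge1+N(\phi+\psi-2)-\frac{\chi(\phi)+\chi(\psi)}K.$$

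Put $\Delta=\mathsf E_\nu[\chi(\phi)+\chi(\psi)]\ge0$. The mean of $(\phi\psi)^N$ is at least $1-\Delta/K$ under every coupling of $\nu_X$ and $\nu_Y$. Under the product coupling, it equals $\mathsf E_\nu[\phi^N]\,\mathsf E_\nu[\psi^N]\ge1+\Delta$. Since $\nu$ is a mixture of the product coupling, with weight $1/K$, and another coupling,
$$\mathsf E_\nu[(\phi\psi)^N]\ge\frac{1+\Delta}K+\Big(1-\frac1K\Big)\Big(1-\frac\Delta K\Big)\ge1.\qquad∎$$
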